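# Rational Thresholds and Exponentially Many Subdomains in Embedded Many-Body Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ratios $m/k$ at which new diagrams can enter the moments of the level density of $m$ fermions or bosons with a random hermitian $k$-body potential. The number of single-particle states is taken to infinity at fixed $m$ and $k$. Up to the eighth moment these ratios are integers, which led Small and Müller to divide the domain of the $2n$'th moment into $n$ subdomains. We show that every fraction $p/q>2$ is the exact threshold of some diagram. On any fixed compact interval of ratios above 2, such a diagram occurs in a moment of order $O(\log q)$, and the $2n$'th moment has $e^{\Theta(n)}$ subdomains there. The integer rule remains exact for $m/k>n/2$. It describes the whole domain up to the eighth moment and for no higher one.

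*Introduction.* In canonical random matrix theory every state is coupled to every other, whereas a physical force acts on only a few particles at a time. The embedded ensembles of Mon and French [1] account for this by letting a random $k$-body potential act on $m$ particles in $l$ single-particle states. As $m$ grows the level density passes from a semicircle towards a gaussian. Benet, Rupp and Weidenmüller [2] located the start of this transition, for $l\to\infty$, at $m=2k$.

Small and Müller [3,4] calculated the fourth, sixth and eighth moments using particle diagrams and found that the transition proceeds in stages. Each diagram contributes nothing until $m$ reaches a threshold, and for $n=2,3,4$ the thresholds of the $2n$'th moment are $m=2k,3k,\ldots,nk$. They stated this division of the domain as a rule for the $2n$'th moment. Here we ask which ratios can be thresholds, how early a given ratio appears, and how many subdomains a high moment has.

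For every fraction $r=p/q>2$ we construct a diagram which survives the limit $l\to\infty$ if and only if $m\ge rk$. For $r$ in a fixed compact interval above 2 it has only $O(\log q)$ contractions. The number of subdomains in such an interval therefore grows exponentially with $n$, and we prove an exponential upper bound as well. We also show that all thresholds above $n/2$ are integers, which explains the pattern in the low moments.

We start from a colouring formula for the leading term of a diagram. We derive it for completeness and do not claim it as new. Its counterpart for distinguishable particles with independent couplings follows from [5,6] and appears as a count of graph homomorphisms in [7]. The case $k=1$ is closely related to the chromatic polynomial in the $\mathfrak{gl}$ weight system [8].

The formula identifies thresholds with fractional chromatic numbers [9] of the crossing graphs of chord diagrams. Among arbitrary graphs, every $p/q\ge2$ is known to occur with $p$ vertices. Particular fractions with exponentially large denominators were found by Fisher [10], and the largest possible denominator has recently been studied in [11,12]. Our problem differs in three ways: the graph must come from a chord diagram, the fraction is prescribed, and the threshold must be exact for every $k$.

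*The Embedded GUE.* Let $1\le k\le m$ be fixed and let
$$V_k=\sum_{\boldsymbol j,\boldsymbol i}v_{\boldsymbol{ji}}\,a^\dagger_{\boldsymbol j}a_{\boldsymbol i},\qquad \overline{v_{\boldsymbol{ji}}v_{\boldsymbol j'\boldsymbol i'}}=\delta_{\boldsymbol{ji}'}\delta_{\boldsymbol{ij}'} .\tag{1}$$
Here $\boldsymbol i,\boldsymbol j$ are increasing $k$-tuples from $\{1,\ldots,l\}$, $a_{\boldsymbol i}=a_{i_k}\cdots a_{i_1}$, and $v$ is a centred hermitian gaussian matrix. The $m$-particle space has dimension $N\sim l^m/m!$.

A *diagram* of order $n$ is a word $\pi$ in which each of $n$ letters occurs twice, up to renaming the letters. We call the letters *chords*. Two chords *cross* if their occurrences alternate. Wick's theorem gives $\mathrm{tr}(\overline{V_k^{2n}})=\sum_\pi W_\pi$. To obtain $W_\pi$, replace the two occurrences of each letter by $a^\dagger_{\boldsymbol j}a_{\boldsymbol i}$ and $a^\dagger_{\boldsymbol i}a_{\boldsymbol j}$, take the trace, and sum over each letter's tuples. This is the quantity represented by a particle diagram in [3]. It is also the averaged trace of $n$ independent copies of the potential, multiplied in the order $\pi$. Following [3], its degree in $l$ is called its *argument*.

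An *assignment* gives each chord a set of $k$ of the $m$ particles, so that crossing chords receive disjoint sets. Let $P_\pi(m,k)$ be the number of assignments, and let $m_\pi(k)$ be the least $m$ for which one exists.

Consider fermions first. Each sum over increasing tuples equals $1/k!$ times the sum over all tuples. In first quantization $a^\dagger_{\boldsymbol j}a_{\boldsymbol i}$ is the sum of $\prod_\alpha(|j_\alpha\rangle\langle i_\alpha|)_{p_\alpha}$ over ordered $k$-tuples $\boldsymbol p$ of distinct particles. Inserting the antisymmetrizer gives
$$W_\pi=\frac1{m!\,k!^{2n}}\sum_{\sigma\in S_m}\ \sum_{\boldsymbol p_1,\ldots,\boldsymbol p_{2n}}\mathrm{sgn}(\sigma)\,l^{L},\tag{2}$$
where $L$ is the number of index loops, defined as follows.

Draw one horizontal line for each particle, with positions $1,\ldots,2n$. Split each chord into $k$ *strands*. The $\alpha$'th strand joins the lines of the $\alpha$'th particles chosen at the two ends of the chord. An index travels to the right along a line. On meeting an end of a strand it jumps to the other end and continues to the right. From the right end of line $p$ it jumps to the left end of line $\sigma(p)$.

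There are $m+nk$ backward jumps, one for each line and one for each strand. Every loop contains at least one, so $L=m+nk-\Delta$ with $\Delta\ge0$.

Suppose $\Delta=0$. After the backward jump along a strand, the index must then reach the right end of that same strand using only forward jumps along shorter strands. By induction on length, every strand has both ends on one line and crosses no other strand on that line. The loop starting at the left end of a line therefore stays on that line, and $\sigma$ is the identity. Conversely, every such configuration has $\Delta=0$. There are $k!^nP_\pi$ of them, all with positive sign. Using the case $n=1$ for the normalization,
$$\lim_{l\to\infty}\frac{\frac1NW_\pi}{\big(\frac1N\mathrm{tr}(\overline{V_k^2})\big)^n}=\frac{P_\pi(m,k)}{\binom mk^n}.\tag{3}$$
We say that $\pi$ *survives* if (3) is non-zero, that is, if $m\ge m_\pi(k)$. The surviving terms are positive and cannot cancel in the moment.

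The loops also bound the argument of a diagram that does not survive. Cut them at the backward jumps into $m+nk$ *runs*. Each strand is traversed forwards in exactly one run, and the strands of a run span disjoint intervals. In each loop choose a backward jump that starts furthest to the right. The run following it lies within the interval spanned by that jump, which we call the *host* of the run. Exactly $\Delta$ runs have no host.

Give different colours to these $\Delta$ runs and to the at most $m$ runs hosted by a jump from the end of a line. Let each strand take the colour of the run that traverses it forwards, and let each run hosted by a strand take the colour of that strand. This is well defined, because a host is strictly longer than the strands it hosts. (A similar tree description of colourings is used in [13].) Strands of equal colour are strictly nested or disjoint. The colours thus form an assignment with $m+\Delta$ particles, so $m+\Delta\ge m_\pi(k)$ and
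$$\arg W_\pi\le m+nk-\big(m_\pi(k)-m\big)_+ ,\tag{4}$$
where $x_+=\max(x,0)$. For three mutually crossing chords this gives the bound $2m$ stated in [3].

For bosons the sign in (2) is absent, and $l^L$ is replaced by the number of labellings of the loops in which each tuple has distinct entries. This number is at most $l^L$. It is asymptotic to $l^L$ when $\Delta=0$, since the entries of a tuple then lie on different loops. Hence (3) and (4) hold for bosons too.

To locate the threshold of $\pi$, put non-negative weights on the non-crossing sets of chords so that each chord is covered with total weight at least 1. The least possible total weight $r_\pi$ is the fractional chromatic number of the crossing graph, and it is rational. An assignment gives such a cover, with weight $1/k$ for each particle. Conversely, an optimal basic solution has at most $n$ non-zero weights. Multiplying them by $k$, rounding up and discarding any excess gives an assignment. Therefore
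$$kr_\pi\le m_\pi(k)\le kr_\pi+n .\tag{5}$$

We call $r_\pi$ the *threshold* of $\pi$. It is *exact* if, for all $m$ and $k$, the diagram survives precisely when $m\ge r_\pi k$. Non-crossing diagrams have threshold 1, and all others have $2\le r_\pi\le n$. Let $\mathcal R_n$ be the set of thresholds greater than 1 at order $n$. The *subdomains* of the $2n$'th moment are the intervals into which $\mathcal R_n$ cuts the range $m/k\ge1$. Appending an isolated chord does not affect survival, so $\mathcal R_n\subseteq\mathcal R_{n+1}$. In this notation the rule of [3] reads $\mathcal R_n=\{2,\ldots,n\}$.

*The Tenth Moment.* Write $\delta=m-2k$. We need two facts about chains of sets, of the kind used by Stahl [14] to colour odd cycles. A *chain* from a set $X$ of particles is a sequence $X=Y_0,Y_1,\ldots,Y_{2j}$ in which consecutive sets are disjoint and $Y_1,\ldots,Y_{2j}$ have size $k$.

> **(P1)** Every chain satisfies $|X\setminus Y_{2j}|\le j\delta$.
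>
> **(P2)** If $k\le|X|\le m-k$, $|G|\ge k$ and $|X\setminus G|\le j\delta$, then some chain from $X$ has $Y_{2j}\subseteq G$.

Both are trivial for $j=0$. For (P1), the set $Y_{2i}\setminus Y_{2i+2}$ avoids the disjoint $k$-sets $Y_{2i+1}$ and $Y_{2i+2}$, so it has at most $\delta$ elements. These $j$ sets cover $X\setminus Y_{2j}$.

For (P2), choose a $k$-set $Y_{2j}\subseteq G$ containing as much of $X$ as possible. It either contains $X\cap G$ or lies inside $X$. Since $|X|-k\le\delta$, in both cases it misses at most $j\delta$ elements of $X$. For $i=j,\ldots,2$, obtain $Y_{2i-2}$ from $Y_{2i}$ by exchanging $\min(\delta,|Y_{2i}\setminus X|)$ elements outside $X$ for elements of $X$. The new set either lies inside $X$ or misses $\delta$ fewer elements of it, so $|X\setminus Y_{2i-2}|\le(i-1)\delta$. Every union $Y_{2i-2}\cup Y_{2i}$, including $X\cup Y_2$, now has at most $k+\delta=m-k$ elements. This leaves room for $Y_{2i-1}$.

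The tenth moment contains the diagram $2132435415$, whose crossing graph is a pentagon. An assignment for it is a chain from a $k$-set $X$ with $Y_4$ disjoint from $X$. By (P1), and by (P2) with $G$ the complement of $X$, one exists precisely when $k\le2\delta$. The pentagon thus has exact threshold $5/2$.

Exact thresholds can be raised by integers. Let $\pi$ have order $n$ and exact threshold $r=p/q$, and take an assignment with $(m,k)=(p,q)$. Some particle belongs to at most $n/r$ chords, and these form a non-crossing set $S$. Replace both occurrences of each $x\in S$ by $x_0x_1\cdots x_g$, which gives $g+1$ mutually crossing copies.

If $m\ge(r+g)k$, assign $\pi$ using $m-gk$ particles. Divide the remaining particles into $g$ sets of size $k$ and give the $i$'th set to all the copies $x_i$, for $1\le i\le g$. This is an assignment of the new diagram.

For the converse, linear programming duality gives non-negative weights on the chords of $\pi$, of total $r$, such that every non-crossing set has weight at most 1. The sets of chords belonging to the $p$ particles have total weight $qr=p$. Each of them, and in particular $S$, therefore has weight exactly 1. Give every copy the weight of its original. The total becomes $r+g$, while non-crossing sets still have weight at most 1. Summing over the particles of any assignment gives $m\ge(r+g)k$. For exact thresholds we thus have the operation
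$$(\text{threshold }r,\ \text{order }n)\ \longrightarrow\ \big(\text{threshold }r+g,\ \text{order}\le n(1+g/r)\big).\tag{6}$$
Applied to the pentagon, it gives the threshold $n/2$ at every odd order $n\ge5$.

No non-integer threshold can be larger than $n/2$. To see this we use a theorem of Gallai [15]: if a graph has chromatic number $\chi$, deleting any vertex lowers that number, and its complement is connected, then it has at least $2\chi-1$ vertices.

Let $\omega$ be the largest number of mutually crossing chords of $\pi$, and replace every chord by $k$ mutually crossing copies. The new crossing graph has $nk$ vertices, clique number $\omega k$ and chromatic number $\chi=m_\pi(k)$. Take a minimal induced subgraph with chromatic number $\chi$. If its complement is connected, then $2\chi-1\le nk$.

Otherwise the subgraph splits into two non-empty parts, with every chord of one crossing every chord of the other. Chords that all cross a common chord form a permutation graph, whose chromatic and clique numbers agree. This applies to both parts, and both numbers add over the parts, so $\chi\le\omega k$. In either case
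$$\omega k\le m_\pi(k)\le\max\big(\omega k,\lceil nk/2\rceil\big).\tag{7}$$
By (5) it follows that $\omega\le r_\pi\le\max(\omega,n/2)$. Mutually crossing chords realise the integers $2,\ldots,n$, and we have our first result.

**Theorem 1.** *Let $n\ge2$. If $m/k\ge n/2$, a diagram of order $n$ survives if and only if $m\ge\omega k$. The elements of $\mathcal R_n$ above $n/2$ are the integers in $(n/2,n]$, and $n/2\in\mathcal R_n$ for odd $n\ge5$. The equality $\mathcal R_n=\{2,\ldots,n\}$ holds if and only if $n\le4$.*

*Shifting and Doubling.* To reach an arbitrary fraction we let the diagram carry out arithmetic. The number of particles used by certain of its chords will record a multiple $ik$ modulo $\delta$. One operation will increase $i$ by one, and another will roughly double it.

An *open diagram* is a diagram cut into two words, $P|Q$. Its *terminals* are the chords with one end in each word, and there will always be at least one. In an assignment, let $X$ be the union of the sets given to the terminals, so $|X|\ge k$.

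We *insert* $P|Q$ into a word containing a chord $x$ by replacing the first $x$ with $P$ and the second with $Q$. This is the usual split composition of chord diagrams [16]. The chords that crossed $x$ now cross exactly the terminals of $P|Q$, and no other crossings are created. The surrounding chords therefore behave as though $x$ carried the set $X$.

Fix $r=p/q$ with $2<r\le7/2$, and put $\theta=r-2$ and $J=\lceil1/\theta\rceil$. Set $\nu_0=\xi_0=0$, and for $i\ge1$ define
$$\nu_i=\lceil i/\theta\rceil-1,\qquad \xi_i=i-\nu_i\theta\in(0,\theta].\tag{8}$$
The increments $j_i=\nu_{i+1}-\nu_i$ satisfy
$$0\le j_i\le J,\qquad \xi_{i+1}=1+\xi_i-j_i\theta.\tag{9}$$
We say that an open diagram has *type $i$* if it has the following two properties.

> **(A)** For all $m,k$, every assignment has $|X|\ge(i+1)k-\nu_i\delta$.
>
> **(B)** Whenever $\delta\ge\theta k$, some assignment has $|X|\le(1+\xi_i)k$.

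The two bounds coincide at $m=rk$. In (B) we automatically have $|X|\le k+\delta=m-k$. The single chord $x|x$ has type 0.

Below, capital letters denote the sets assigned to the corresponding chords. We abbreviate
$$\mathsf y=(y_1y_0)(y_2y_1)\cdots(y_{2j}y_{2j-1}),\qquad y_0=x,$$
which is the empty word for $j=0$. The *shift* is insertion into
$$\mathcal S_j=x\,c\,\mathsf y\ |\ y_{2j}\,c.\tag{10}$$
Its only crossings are along the path $c,x,y_1,\ldots,y_{2j}$, and its terminals are $c$ and $y_{2j}$. It adds $2j+1$ chords.

Insert a diagram of type $i$, with $j=j_i$. The set $C$ avoids $X$, so (P1) gives
$$|C\cup Y_{2j}|\ge|X|+k-j\delta.\tag{11}$$
This proves (A) for $i+1$.

For (B), start from the assignment given by (B) for $i$, and put
$$u=(|X|-j\delta)_+\le\xi_{i+1}k\le\delta,\tag{12}$$
where the first inequality follows from (9). Choose a $k$-set $C$ outside $X$ and a set $Z\subseteq X$ of size $u$. By (P2) there is a chain from $X$ ending inside $C\cup Z$. The new terminals then use at most $k+u$ particles. *The shift therefore takes type $i$ to type $i+1$.*

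For doubling we apply two shifts to the same set $X$ and force their outputs to overlap. Let $j\ge1$ and $h\ge0$. Let $\mathsf y'$ be a second copy of $\mathsf y$, again with $y_0'=x$, and let $\bar{\mathsf y}'$ be its reversal. Put
$$\mathsf f=(f_1f_0)(f_2f_1)\cdots(f_{2h}f_{2h-1}),$$
where $f_0$ stands for the two-letter block $y_{2j}\,c$. The *doubling* is insertion into
$$\mathcal T_{j,h}=c'\,y'_{2j}\;e\;d\;\bar{\mathsf y}'\,c'\,c\,\mathsf y\;d\;\mathsf f\ |\ f_{2h}\,e.\tag{13}$$
It adds $4j+2h+4$ chords. Reading off the word, its crossings are exactly the following:

- those along the paths $c,x,y_1,\ldots,y_{2j}$ and $c',x,y'_1,\ldots,y'_{2j}$;
- $d$ with each of $c,\ y_{2j},\ c',\ y'_{2j}$;
- $e$ with $c'$ and $y'_{2j}$;
- if $h\ge1$, $f_1$ with $c$ and $y_{2j}$, and those along the path $f_1,\ldots,f_{2h}$.

The terminals are $e$ and $f_{2h}$. For $h=0$ this means $e$, $y_{2j}$ and $c$.

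Call an index $i$ *good* if $j_i\ge1$ and $\xi_i\le2\xi_{i+1}$. For good $i$, insert a diagram of type $i$ into (13), and set
$$j=j_i,\qquad h=\nu_{2i+3}-2\nu_{i+1}-1,\qquad \eta=1+2\xi_{i+1}-\theta .$$
By (8), (9) and goodness,
$$\xi_{2i+3}=\eta-h\theta,\qquad 0<\xi_{i+1}\le1+\xi_i-\theta\le\eta\le1+\theta.\tag{14}$$
Since $\xi_{2i+3}\in(0,\theta]$, we have $-\theta<h\theta<1+\theta$. Hence $0\le h\le J$, and this choice of $h$ is allowed.

To check (A), take any assignment and write $U=C\cup Y_{2j}$ and $U'=C'\cup Y'_{2j}$. Both sets obey (11). Both avoid $D$, so $|U\cup U'|\le k+\delta$ and
$$|U\cap U'|\ge2|X|+k-(2j+1)\delta .$$
The sets $U=F_0,F_1,\ldots,F_{2h}$ form a chain. By (P1), $F_{2h}$ misses at most $h\delta$ elements of $U\cap U'$, whereas $E$ contains none of them. Hence
$$|E\cup F_{2h}|\ge2|X|+2k-(2j+h+1)\delta\ge(2i+4)k-\nu_{2i+3}\delta,\tag{15}$$
which is (A) for $2i+3$.

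To check (B), take $X$ from (B) for $i$ and define $u$ by (12). As in the shift, choose two pairs $(C,Z)$ and $(C',Z')$, and now let $U=C\cup Z$ and $U'=C'\cup Z'$. Whatever these choices are, (P2) supplies chains from $X$ ending inside $U$ and $U'$.

The overlap $|C\cap C'|$ can be any integer from $(|X|-\delta)_+$ to $k$. Independently, $|Z\cap Z'|$ can be any integer from $(2u-|X|)_+$ to $u$. We arrange that $|U\cap U'|$ equals
$$t=\max(0,\ |X|-\delta,\ k+2u-\delta).\tag{16}$$
This value is not too large: $t\le k+u$, because $|X|\le k+\delta$ and $u\le\delta$. It is not too small either. If $2u\le|X|$, the least possible overlap is $(|X|-\delta)_+\le t$. If $2u>|X|$, then $u>0$ forces $|X|>\delta$, and the least possible overlap is $2u-\delta\le t$.

Now $|U\cup U'|=2k+2u-t\le k+\delta$, which leaves room for $D$. Since $j\ge1$ we have $t\ge u$, so $|U\setminus U'|\le k$. As $|U'|\le m-k$, we can choose a $k$-set $E$ that avoids $U'$ and contains $U\setminus U'$.

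Let $G$ consist of $E$ together with $(t-h\delta)_+$ elements of $U\cap U'$. Then $|U\setminus G|\le h\delta$, and (P2) gives a chain from $U$ with $F_{2h}\subseteq G$. For $h=0$ this says simply that $U\subseteq G$. All the crossings of (13) are now respected, and the sets of all terminals lie inside $G$.

By (B) for $i$, (12) and (14), each entry in (16) is at most $\eta k$. Thus $t-h\delta\le(\eta-h\theta)k=\xi_{2i+3}k$, and
$$|G|\le(1+\xi_{2i+3})k .$$
*For good $i$, the doubling therefore takes type $i$ to type $2i+3$.*

*The Higher Moments.* We next show that good indices are frequent. Put $\gamma=J\theta-1\in[0,\theta)$. For $i\ge1$,
$$(j_i,\xi_{i+1})=\begin{cases}(J,\ \xi_i-\gamma)&\text{if }\xi_i>\gamma,\\ (J-1,\ \xi_i-\gamma+\theta)&\text{if }\xi_i\le\gamma.\end{cases}\tag{17}$$
If $\xi_i>2\gamma$, then $i$ is good. Otherwise $\xi_{i'}\le\gamma$ for $i'=i$ or $i'=i+1$, and there are two cases.

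- If $\theta<1$, then $j_{i'}=J-1\ge1$ and $\xi_{i'+1}>\xi_{i'}$, so $i'$ is good.
- If $1\le\theta\le3/2$, then $J=1$ and $\gamma\le1/2$. Hence $\xi_{i'+1}=\xi_{i'}+1>2\gamma$, so $i'+1$ is good.

Among any three consecutive positive indices, at least one is therefore good.

We can now build any type $s$. If $s\le8$, use $s$ shifts. If $s\ge9$, choose a good $i$ among $\lfloor(s-3)/2\rfloor$ and its two predecessors, and build type $i<s/2$ recursively. One doubling and at most five shifts then give type $s$. Such a round adds at most $(6J+4)+5(2J+1)\le25J$ chords.

Take $s=p-2q=\theta q$, so that $\nu_s=q-1$ and $\xi_s=\theta$. Close the resulting open diagram $P|Q$ with one further chord,
$$\pi=z\,P\,z\,Q .\tag{18}$$
The chord $z$ crosses exactly the terminals, so $\pi$ survives if and only if some assignment of $P|Q$ has $|X|\le k+\delta$. By (A) this requires
$$(s+1)k-(q-1)\delta\le k+\delta,$$
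which is the condition $\delta\ge\theta k$. By (B) the same condition is sufficient. Hence $\pi$ has exact threshold $r$.

Since $s\le3q/2$, there are at most $\log_2q$ rounds. The first chord, the initial shifts and $z$ account for at most $16J+10\le26J$ further chords. The order of $\pi$ is thus at most $26J\log_2(2q)$, where $J\le r+1/(r-2)$.

For $r>7/2$ write $r=r_0+g$ with $g$ an integer and $5/2<r_0\le7/2$. Then $r_0$ has the same denominator $q$ and has $J\le2$. Applying (6) to the diagram for $r_0$ gives exact threshold $r$ at order at most $52(r/r_0)\log_2(2q)\le21r\log_2(2q)$. Together the two ranges give our main result.

**Theorem 2.** *For every fraction $r=p/q>2$ there is a diagram of order*
$$n\le26\Big(r+\frac1{r-2}\Big)\log_2(2q)\tag{19}$$
*which, for all integers $1\le k\le m$ and for both fermions and bosons, survives the limit $l\to\infty$ if and only if $m\ge rk$. In particular $\bigcup_n\mathcal R_n$ is the set of all rationals $r\ge2$.*

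As an example take $r=3-1/q$ with $q=3\cdot2^g-2$ and $g\ge1$. Here $\nu_i=i$ and $\xi_i=i/q$ for $i<q$, so $g$ insertions into $\mathcal T_{1,0}$ lead from type 0 to type $q-1$. The exact thresholds $11/4$, $29/10$, $65/22,\ldots$ are obtained with $10$, $18$, $26,\ldots$ chords.

It remains to count the subdomains. Fix $2<r_1<r_2$ and put $K=26\big(r_2+1/(r_1-2)\big)$. By (19), $\mathcal R_n$ contains every fraction in $[r_1,r_2]$ with denominator at most $Q_n=\lfloor2^{n/K-1}\rfloor$.

For an upper bound, note that a diagram with $r_\pi\le r_2$ has at most $w=\lfloor r_2\rfloor$ mutually crossing chords. Chen, Deng, Du, Stanley and Yan [17] showed that the diagrams of order $n$ with at most $w$ mutually crossing chords are in bijection with certain lattice walks. These are the walks of $2n$ unit coordinate steps from the origin to itself within $x_1\ge\cdots\ge x_w\ge0$. There are at most $(2w)^{2n}$ of them.

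The same two bounds show how high a moment is needed to register the addition of a single particle. Let $n^*(k)$ be the least order at which, for every integer $m\in[r_1k,r_2k]$, some diagram survives with $m$ particles but not with $m-1$. Theorem 2 with $r=m/k$ supplies such a diagram. On the other hand, different values of $m$ require different diagrams, all with $r_\pi\le r_2$. We obtain the following.

**Theorem 3.** *Fix $2<r_1<r_2$, with $K$ and $Q_n$ as above. Then*
$$(r_2-r_1)Q_n-1\le\big|\mathcal R_n\cap[r_1,r_2]\big|\le(2r_2)^{2n}.\tag{20}$$
*As $n\to\infty$, the $2n$'th moment thus divides $[r_1,r_2]$ into $e^{\Theta(n)}$ pieces, each of length at most $1/Q_n$. Moreover, whenever $(r_2-r_1)k>1$,*
$$\frac{\log\big((r_2-r_1)k-1\big)}{2\log(2r_2)}\le n^*(k)\le K\log_2(2k).\tag{21}$$

In particular, the logarithmic dependence on $q$ in (19) cannot be improved uniformly over the fractions of any interval.

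*Conclusions.* We have found all the ratios $m/k$ at which diagrams enter the limiting moments of the embedded GUE: they are the rationals from 2 upwards. For $m/k>n/2$ only mutually crossing chords matter, and the integer division points of [3] are the complete list. Up to the eighth moment this region covers every ratio above 2. At higher orders a diagram can double a number of particles modulo $m-2k$. Every fixed compact interval above 2 is then cut into exponentially many, exponentially short subdomains. Within such an interval, each added particle switches on a new diagram in a moment of order $\Theta(\log k)$.

Two quantitative questions remain open. We have not determined the exponential rate in (20), nor the best dependence on $r$ in (19). Also, our exponential upper bound concerns bounded ratios. Over the whole range $2\le m/k\le n$ our results place the number of thresholds between an exponential and the number $(2n-1)!!$ of diagrams, and they do not decide whether it grows faster than exponentially.

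**References**

[1] K. K. Mon and J. B. French, Ann. Phys. **95**, 90 (1975).

[2] L. Benet, T. Rupp and H. A. Weidenmüller, Ann. Phys. **292**, 67 (2001); arXiv:cond-mat/0010426.

[3] R. A. Small and S. Müller, *Particle diagrams and embedded many-body random matrix theory*, arXiv:1401.0318.

[4] R. A. Small and S. Müller, *Particle diagrams and statistics of many-body random potentials*, arXiv:1412.2952.

[5] S. C. Morampudi and C. R. Laumann, *Many-body systems with random spatially local interactions*, arXiv:1808.08674.

[6] I. Charlesworth and B. Collins, *Matrix models for ε-free independence*, Arch. Math. **116**, 585 (2021).

[7] P. Oliveira Santos, R. Tripathi and P. Youssef, *Khintchine inequalities, trace monoids and Turán-type problems*, arXiv:2506.02517, Lemma 2.2.

[8] M. Kazarian, N. Kodaneva and S. Lando, *The universal gl-weight system and the chromatic polynomial*, arXiv:2406.10562; J. Lieberum, arXiv:q-alg/9701013.

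[9] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory* (Wiley, 1997).

[10] D. C. Fisher, J. Graph Theory **20**, 403 (1995).

[11] M. Bonamy, K. Hylasová, T. Kaiser and J.-S. Sereni, Electron. J. Combin. **33**(2), P2.38 (2026).

[12] X. Xu and X. Zhu, *Bounds on the maximum denominator of fractional chromatic numbers*, arXiv:2610.41771.

[13] M. Tanaka and T. Matsui, *New formulation for coloring circle graphs and its application to capacitated stowage stack minimization*, arXiv:2102.00691.

[14] S. Stahl, J. Combin. Theory Ser. B **20**, 185 (1976).

[15] T. Gallai, *Kritische Graphen II*, Publ. Math. Inst. Hungar. Acad. Sci. **8**, 373 (1963); see also M. Stehlík, J. Combin. Theory Ser. B **89**, 189 (2003).

[16] A. Bouchet, Combinatorica **7**, 243 (1987).

[17] W. Y. C. Chen, E. Y. P. Deng, R. R. X. Du, R. P. Stanley and C. H. Yan, *Crossings and nestings of matchings and partitions*, Trans. Amer. Math. Soc. **359**, 1555 (2007); arXiv:math/0501230, Theorem 6 and Section 5.
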